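# Posterior Matching for CDMA with Feedback: Full Cooperation of Nearly Orthogonal Users and the Lovász Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback lets the users of a multiple access channel correlate their signals. We ask when it is as good as sharing all messages, for the $M$-user synchronous Gaussian CDMA channel with fixed, linearly independent signatures. For nearly orthogonal signatures the answer is governed by the Lovász number $\vartheta$ of the complement of the interference graph. As the cross-correlations are scaled to zero, feedback recovers the whole sum-rate gain of cooperation if the common signal-to-noise ratio is at least $\vartheta$. If it is below $\vartheta-1$, no code, linear or not, does so. Neither bound can be shifted by a constant. For unequal powers $P_m$, the theta body replaces the Lovász number. We also find the feedback sum capacity exactly when $\sum_m 1/P_m<1$ and a pattern of nonzero cross-correlations is scaled down sufficiently. For random binary signatures, the fraction of the cooperation gain that feedback recovers in a large system tends to zero with the load. The code is a posterior matching scheme in which Hadamard signs are replaced by Clifford matrices. The converse uses stochastic localization to impose a semidefinite constraint on arbitrary feedback codes.

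## I. Introduction

Feedback does not raise the capacity of a memoryless point-to-point channel, but it permits very simple codes. One is the Schalkwijk–Kailath code [1], which Shayevitz and Feder [2] explained by the principle of posterior matching. On a multiple access channel (MAC), feedback also raises capacity, because it lets independent users cooperate. Cover and Leung [3] obtained cooperation by having the users decode each other. Ozarow [4] obtained it by linear estimation and found the capacity region of the two-user Gaussian MAC. Kramer [5] extended that code to $M$ users by Fourier and Hadamard modulation. For equal powers, its sum rate was proved optimal among linear codes in [6]. Sula, Gastpar and Kramer [7] proved it optimal among all codes, using the dependence balance argument of Hekstra and Willems [8].

Truong [9] derived these rates from a time-varying posterior matching scheme with Hadamard signs, and closed by suggesting its use in CDMA systems with feedback. In CDMA each user has its own signature, so the receiver observes a vector. The capacity without feedback is classical [10], [11]. With feedback, Jafar and Goldsmith [12] found the two-user capacity region, and the high-power limit of the feedback gain for any number of users. We know of no result that determines the feedback sum capacity at finite power for generic signatures and three or more users.

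In this paper we compare the feedback sum capacity $C_{\rm fb}$ with the sum capacity $C_0$ without feedback and the capacity $C_{\rm coop}$ under full cooperation. The signatures are linearly independent throughout. Let $\epsilon$ be the operator norm of their matrix of cross-correlations. For small $\epsilon$, the cooperation gain $C_{\rm coop}-C_0$ is of second order in $\epsilon$. We bound $C_{\rm coop}-C_{\rm fb}$ from below by a semidefinite program, and from above by a shifted version of it when all powers exceed one (Theorems I and II). The error terms per user are of higher order and uniform in $M$.

The value of this program is zero precisely on a theta body. Join two users in a graph $\Gamma$ if their signatures are not orthogonal, let all powers equal $P$, and scale the cross-correlations to zero. Theorem III gives

$$
P\ge\vartheta(\bar\Gamma)\quad\Longrightarrow\quad \frac{C_{\rm fb}-C_0}{C_{\rm coop}-C_0}\to1\quad\Longrightarrow\quad P\ge\vartheta(\bar\Gamma)-1 .
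$$

Thus the number that Lovász [13] introduced to bound zero-error capacity is, to within one, a threshold signal-to-noise ratio for a Gaussian channel. Theorem IV gives the exact equality $C_{\rm fb}=C_{\rm coop}$ on an open set of channels for every $M$.

The dependence balance constraints used in [7] cannot detect this threshold, since they permit full cooperation on every graph once $P>2$. Our converse gives the receiver artificial Gaussian observations and differentiates the posterior covariance along a path that ends at a product posterior. Artificial observations appear in dependence balance bounds in [8] and [14]. The differentiation is the basic step of Eldan's stochastic localization [15], in the form described in [16]. On the coding side, we use the Cover–Pombra form of linear feedback [17] and Tsirelson's representation of inner products by anticommuting matrices [18].

Section II fixes the model. Section III constructs the code, and Section IV proves the converse. Section V gives the capacity results and treats three special cases. Section VI concludes.

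## II. Channel Model and Preliminaries

### A. Mathematical notations

Logarithms are natural. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\odot$ is the entrywise product. The matrix $X^{\rm off}$ is $X$ with its diagonal set to zero. We use Schur's inequalities

$$
\|X\odot X'\|\le\|X\|\,\|X'\|,\qquad \|X\odot\Xi\|\le\|X\|\max_m\Xi_{mm}\quad(\Xi\succeq0),
$$

and the fact that $\odot$ preserves positive semidefiniteness.

Let $\Gamma$ be a graph on $\{1,\dots,M\}$. Its *theta body* ${\rm TH}(\Gamma)$ [19] consists of the $x\in\mathbb R_+^M$ for which there are unit vectors $e,u_1,\dots,u_M$ with $u_j\perp u_k$ on every edge $jk$ and $x_m\le\langle e,u_m\rangle^2$ for every $m$. The Lovász number $\vartheta(\bar\Gamma)$ of the complement is the least $r$ such that $(1/r,\dots,1/r)\in{\rm TH}(\Gamma)$. For the complete graph, the theta body is $\{x\ge0:\sum_m x_m\le1\}$ and $\vartheta(\bar\Gamma)=M$.

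**Lemma I.** Let $q_m\ge0$. Then $(1/(1+q_m))_m\in{\rm TH}(\Gamma)$ if and only if some $\Xi\succeq0$ has $\Xi_{mm}\le q_m$ for all $m$ and $\Xi_{jk}=-1$ on all edges.

*Proof.* Given the unit vectors, let $\Xi$ be the Gram matrix of $\xi_m=u_m/\langle e,u_m\rangle-e$. Conversely, if $\Xi$ is the Gram matrix of $(\xi_m)$, take $e=(1,0)$ and $u_m=(1,\xi_m)/\sqrt{1+\|\xi_m\|^2}$. ∎

### B. Gaussian CDMA channel with feedback

There are $M\ge2$ users with linearly independent unit signatures in $\mathbb R^N$, known to everyone. The receiver sees the sum of the modulated signatures in white Gaussian noise of unit variance. The same model describes single-antenna users and a receiver with $N$ antennas.

Write the Gram matrix of the signatures as $G=I+A$, where $A$ has zero diagonal, and put $\Sigma=G^{-1}$. The decorrelated matched-filter output

$$
Y_t=X_t+Z_t\in\mathbb R^M,\qquad Z_t\sim\mathcal N(0,\Sigma)\ \text{i.i.d.},
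$$

is a sufficient statistic. It is fed back noiselessly to all users.

The messages $W_1,\dots,W_M$ are independent and uniform on finite sets. The symbol $X_{m,t}$ is an arbitrary function of $(W_m,Y^{t-1})$, subject to $\frac1n\sum_{t\le n}\mathbb EX_{m,t}^2\le P_m$, where $P_m>0$. The sum capacity $C_{\rm fb}$ is defined with vanishing average error probability.

Put $D_P={\rm diag}(P_m)$ and $\Lambda_m=P_m+\Sigma_{mm}$. For symmetric $K$ with $\Sigma+K\succ0$, define

$$
f(K)=\frac12\log\frac{\det(\Sigma+K)}{\det\Sigma},\qquad \bar C=\frac12\log\frac{\prod_m\Lambda_m}{\det\Sigma}.
$$

Without feedback the sum capacity is $C_0=f(D_P)$ [10]. If every user knows every message, the capacity $C_{\rm coop}$, with or without feedback, is the maximum of $f(K)$ over $K\succeq0$ with $K_{mm}\le P_m$. Hadamard's inequality gives

$$
C_0\le C_{\rm fb}\le C_{\rm coop}\le\bar C .
$$

If $\|\Sigma^{\rm off}\|\le P_{\min}$, the choice $K=D_P-\Sigma^{\rm off}$ shows that $C_{\rm coop}=\bar C$. Full cooperation then amounts to cancelling the noise correlation by an opposite input correlation.

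Let $\epsilon=\|A\|>0$. The constant $c$, the constants in $O(\cdot)$, and the meaning of "small $\epsilon$" in Lemma II and Sections III and IV depend only on $P_{\max}$. They do not depend on $M$, on $A$, or on the code. Since $\Sigma=I-A+A^2\Sigma$, we have

$$
\|\Sigma^{\rm off}+A\|=O(\epsilon^2),\qquad 1\le\Sigma_{mm}\le1+O(\epsilon^2).\tag{1}
$$

Our semidefinite program is

$$
\Psi(\mathbf q)=\min\{\mathcal L(\Xi):\ \Xi\succeq0,\ \Xi_{mm}\le q_m\},\qquad
\mathcal L(\Xi)=\sum_{j\ne k}\frac{A_{jk}^2\,(1+\Xi_{jk})^2}{4(1+P_j)(1+P_k)} .
$$

**Lemma II.** Let $\epsilon$ be small and let $\Xi\succeq0$ satisfy $\Xi_{mm}\le P_m$. Suppose that $K$ is symmetric, $K_{mm}=P_m$, and $\|K^{\rm off}+A\odot\Xi\|=O(\epsilon^2)$. Then

$$
f(K)=\bar C-\mathcal L(\Xi)+O(M\epsilon^3).
$$

In particular, $\bar C-C_0=\mathcal L(0)+O(M\epsilon^3)=O(M\epsilon^2)$.

*Proof.* We have $f(K)=\bar C+\frac12\log\det(I+X)$, where $X$ has zero diagonal and off-diagonal entries $(\Sigma+K)_{jk}/\sqrt{\Lambda_j\Lambda_k}$. By (1), $X$ is within $O(\epsilon^2)$ in operator norm of the matrix with entries $-A_{jk}(1+\Xi_{jk})/\sqrt{(1+P_j)(1+P_k)}$. That matrix has norm $O(\epsilon)$. Now use $\log\det(I+X)=-\frac12\|X\|_F^2+O(M\|X\|^3)$. ∎

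## III. Posterior Matching with Matrix Coefficients

### A. The sign-modulated scheme

On an isolated link of power $P$, put $a=\sqrt{1+P}$. Posterior matching with signs $\alpha_t$, as in [9], sends $X_{t+1}=\alpha_{t+1}\alpha_t\,a\,(X_t-Pa^{-2}Y_t)$. Unrolling the recursion gives

$$
Y_t=\pm a^{1-t}X_1+Z_t-P\sum_{l=1}^{t-1}a^{-l}\alpha_t\alpha_{t-l}Z_{t-l}.
$$

So the user passes its noise through a causal filter that is chosen by its signs. In CDMA the users' noises are correlated. We will make their outputs uncorrelated by giving them orthogonal filters.

### B. The matrix-modulated scheme

A *filter* is an $n\times n$ lower triangular matrix with unit diagonal. Given filters $B_1,\dots,B_M$, let $\Phi_t$ be the $M\times M$ Gram matrix of the $t$-th rows of $B_1-I,\dots,B_M-I$.

**Lemma III.** Suppose that $\Sigma_{mm}\|B_m\|^2\le\Lambda_m$ for all $m$, and that $\nu:=\|\Sigma^{\rm off}\|\max_m\|B_m\|^2\le\Lambda_{\min}/2$. Then

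$$
C_{\rm fb}\ge\frac1n\sum_{t=1}^n f(K_t),\qquad K_t=D_P+(\Sigma\odot\Phi_t-R_t)^{\rm off}\succeq0 .
$$

Here $R_t$ is a symmetric matrix that is a continuous function of the first $t$ rows of the filters, and $\|R_t\|\le2\nu^2/\Lambda_{\min}$.

*Proof.* We first construct an $Mn\times Mn$ covariance matrix $\mathbf C=\mathbf D+\mathbf N$. The matrix $\mathbf N$ has user blocks $\Sigma^{\rm off}_{jk}B_jB_k^T$, so $\|\mathbf N\|\le\nu$. The matrix $\mathbf D$ is diagonal. Grouping the indices by time, define it recursively by

$$
R_t=\mathbf N_{t,<t}\,(\mathbf C_{<t,<t})^{-1}\,\mathbf N_{<t,t},\qquad \mathbf D_{t,t}={\rm diag}\big(\Lambda_m+(R_t)_{mm}\big),
$$

with $R_1=0$. By induction, $\mathbf C_{<t,<t}\succeq(\Lambda_{\min}-\nu)I$. Hence $R_t\succeq0$ and $\|R_t\|\le2\nu^2/\Lambda_{\min}$.

Let $D_m\succeq\Lambda_mI$ be the block of $\mathbf D$ that belongs to user $m$. Give the users independent vectors

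$$
V_m\sim\mathcal N(0,\ D_m-\Sigma_{mm}B_mB_m^T).
$$

These covariances are positive semidefinite by hypothesis. User $m$ recovers its past noise samples from the feedback, so at time $t$ it knows $\Theta_{m,t}=V_{m,t}+((B_m-I)Z_m)_t$. It sends

$$
X_{m,t}=\Theta_{m,t}-\mathbb E[\Theta_{m,t}\mid Y^{t-1}].\tag{2}
$$

The process $Y'$ with components $Y'_m=V_m+B_mZ_m$ has covariance $\mathbf C$. By induction, $Y^t$ and $Y'^t$ determine each other linearly, and $Y_t$ is the innovation of $Y'$ at time $t$. Its covariance is the Schur complement $\mathbf D_{t,t}+\mathbf N_{t,t}-R_t=\Sigma+K_t$. Therefore ${\rm Cov}(X_t)=K_t$ and $\mathbb EX_{m,t}^2=P_m$. Since $\det B_m=1$, we also get $I(V_1,\dots,V_M;Y'^n)=\sum_tf(K_t)$.

Keep the linear maps in (2) fixed, and regard each frame of $n$ symbols as one use of a memoryless MAC with inputs $V_m$. Gaussian random codebooks achieve the sum rate $\sum_tf(K_t)$ per frame. By the law of large numbers, the message-averaged power of user $m$ tends in probability to $P_m$ as the number of frames grows. A vanishing fraction of idle symbols then enforces the constraint. ∎

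Rule (2) is the posterior matching rule $F_{X_m}^{-1}\circ F_{\Theta_{m,t}|Y^{t-1}}$ with $X_m\sim\mathcal N(0,P_m)$, applied to a time-varying private variable. It remains to choose the filters.

**Lemma IV.** Let $p_m>1$, and let $\Xi\succeq0$ satisfy $\Xi_{mm}=p_m-1$. There is a convergent sequence of matrices $\Phi^{(b)}\to\Phi^{(\infty)}$ with

$$
\Phi^{(\infty)}_{mm}=p_m,\qquad |1+\Phi^{(\infty)}_{jk}|\le(1+1/p_{\min})\,|1+\Xi_{jk}|,
$$

that has the following property. For each $L$ there are filters on $L$ time blocks of equal length, with $\|B_m\|^2\le1+p_m$, such that $\Phi_t=\Phi^{(b)}$ throughout block $b=0,\dots,L-1$.

*Proof.* Put $a_m=\sqrt{1+p_m}$. In place of a sign, give user $m$ an orthogonal $d\times d$ matrix $O_{m,b}$ in block $b$. Let $S_m$ be the block shift whose $(b,b-1)$ block is $O_{m,b}O_{m,b-1}^T$, and set

$$
B_m=a_m(I-a_mS_m)(a_mI-S_m)^{-1}=I-p_m\sum_{l\ge1}a_m^{-l}S_m^l.\tag{3}
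$$

For a contraction $S$ and $a>1$,

$$
\|(aI-S)x\|^2-\|(I-aS)x\|^2=(a^2-1)(\|x\|^2-\|Sx\|^2)\ge0 .
$$

Hence $\|B_m\|\le a_m$. If $t$ is the $i$-th symbol of block $b$, then

$$
(\Phi_t)_{jk}=p_jp_k\sum_{l=1}^b(a_ja_k)^{-l}\,\big[O_{j,b}O_{j,b-l}^TO_{k,b-l}O_{k,b}^T\big]_{ii}.\tag{4}
$$

Now define

$$
\rho_{jk}=\frac{a_ja_k\,\Xi_{jk}}{p_jp_k-1}=a_ja_k\,\Xi_{jk}\sum_{r\ge1}(p_jp_k)^{-r}.
$$

This matrix is positive semidefinite and has unit diagonal. It is therefore the Gram matrix of unit vectors $u_m\in\mathbb R^M$.

Take real symmetric matrices $J_1,\dots,J_M$ that anticommute and square to $I$. For example, with the two real Pauli matrices, take $J_i=\sigma_z^{\otimes(i-1)}\otimes\sigma_x\otimes I_2^{\otimes(M-i)}$. Put $J(u)=\sum_iu(i)J_i$. Each $J(u_m)$ is symmetric and orthogonal. The symmetric part of $J(u_j)J(u_k)$ is $\rho_{jk}I$, so every diagonal entry of this product equals $\rho_{jk}$.

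Choose $O_{m,b}=J(u_m)^{\otimes b}\otimes I^{\otimes(L-b)}$. The bracket in (4) then equals $\rho_{jk}^l$ for every $i$. Summing the geometric series gives

$$
\Phi^{(\infty)}_{jk}=\frac{p_jp_k\,\rho_{jk}}{a_ja_k-\rho_{jk}},\qquad
1+\Phi^{(\infty)}_{jk}=\frac{1+\Xi_{jk}}{1-\rho_{jk}/(a_ja_k)} .
$$

The claims follow because $\rho_{mm}=1$ and $|\rho_{jk}|/(a_ja_k)\le1/(1+p_{\min})$. ∎

**Theorem I.** If $P_{\min}>1$ and $\epsilon$ is small, then

$$
\bar C-C_{\rm fb}\le(1+1/P_{\min})^2\,\Psi(\mathbf P-\mathbf 1)+cM\epsilon^3 .
$$

*Proof.* Take any filters with $\|B_m\|^2\le1+P_m$, so that $(\Phi_t)_{mm}\le P_m$. Put $\lambda=1/\max_m\Sigma_{mm}=1-O(\epsilon^2)$. By convexity, $\|I+\lambda(B_m-I)\|^2\le1+\lambda P_m$, so Lemma III applies to these shrunken filters. By (1), it yields $\|K_t^{\rm off}+A\odot\Phi_t\|=O(\epsilon^2)$. Lemma II then gives

$$
\bar C-C_{\rm fb}\le\frac1n\sum_t\mathcal L(\Phi_t)+cM\epsilon^3.\tag{5}
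$$

Take a minimizer of $\Psi(\mathbf P-\mathbf 1)$ and raise its diagonal to $P_m-1$, which does not change $\mathcal L$. Apply Lemma IV with $p_m=P_m$ and let $L\to\infty$. ∎

## IV. Converse Analysis for Arbitrary Feedback Codes

**Theorem II.** For all powers and small $\epsilon$,

$$
\bar C-C_{\rm fb}\ge\Psi(\mathbf P)-cM\epsilon^{9/4}.
$$

Fix a code and put $\mathsf I=\frac1nI(W;Y^n)$, where $W=(W_1,\dots,W_M)$. By Fano's inequality it suffices to prove the bound with $\mathsf I$ in place of $C_{\rm fb}$. If $\mathsf I<C_0$, the bound follows from Lemma II, since $\Psi(\mathbf P)\le\mathcal L(0)$. We therefore assume $\mathsf I\ge C_0$ in the rest of this section and in the Appendix.

For $H\succeq0$, introduce the observations

$$
U_s=HX_s+H^{1/2}N_s,
$$

where the $N_s$ are fresh standard Gaussian vectors. The encoders do not see them. Define

$$
\mathcal F_t=\sigma(Y^{t-1},U^{t-1}),\qquad K(H)=\frac1n\sum_t\mathbb E\,{\rm Cov}(X_t\mid\mathcal F_t).
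$$

The maximum entropy bound and concavity give $\mathsf I\le f(K(0))$. The posterior of $W$ given $\mathcal F_t$ is proportional to

$$
\exp\sum_{s<t}\Big(x_s^T(Gy_s+u_s)-\tfrac12x_s^T(G+H)x_s\Big),\tag{6}
$$

where $x_{m,s}$ is a function of $w_m$ once $y^{t-1}$ is fixed. We use two properties of $K(H)$.

First, if $G+H$ is diagonal, then (6) is a product over the users, so $K(H)$ is diagonal.

Second, let $Q_{ts}={\rm Cov}(X_t,X_s\mid\mathcal F_t)$. At $H\succ0$, the derivative in a symmetric direction $\dot H$ is

$$
\dot K=-\frac1n\sum_t\sum_{s<t}\mathbb E\big[Q_{ts}\dot HQ_{ts}^T\big].\tag{7}
$$

To see this, condition on $Y^{t-1}$. The inputs up to time $t$ then take finitely many values, and all expectations are smooth in $H$. By (6), adding $\tau vv^T$ to $H$ amounts to observing, for each $s<t$, an independent Brownian motion with drift $v^TX_s$ up to time $\tau$. By the filtering equation, the conditional mean of $X_t$ has differential $\sum_sQ_{ts}v\,d\beta_s$, where the $\beta_s$ are independent innovation Brownian motions. This proves the conditional identity for $\dot H=vv^T$, and linearity gives every direction.

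We use (7) only in integrated form. The conditioning is removed by Tonelli's theorem in (9) and (10) below, and then by Fubini's theorem, which those two bounds justify.

Call $H$ *admissible* if $H={\rm diag}(\gamma)-\theta A\succeq0$ with $\gamma\in[0,1]^M$ and $\theta\in[0,1]$. Put $\ell=\log(1/\epsilon)$.

**Lemma V.** There are $d_m\ge0$ with $\sum_md_m\le cM\epsilon^2\ell$ such that, for all admissible $H$ and $H'$:

(i) $P_m(1-H_{mm})-d_m\le K_{mm}(H)\le P_m$;

(ii) $|K_{mm}(H)-K_{mm}(H')|\le d_m$ whenever $H_{mm}=H'_{mm}$.

*Proof.* See the Appendix. ∎

Part (i) limits what a weak look at a user's past reveals about its next symbol. Part (ii) says that looks at the other users reveal almost nothing about it. We now deduce that the correlations of the code have the same form as those of a linear code.

**Lemma VI.** There is a $\Xi\succeq0$ with $\Xi_{mm}\le P_m$ such that, for every symmetric $T$ with zero diagonal,

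$$
\big|{\rm tr}\,T\big(K(0)+A\odot\Xi\big)\big|\le cM\epsilon^{5/4}\|T\|.
$$

*Proof.* Put $\eta=\epsilon^{2/3}$. Independently of each other, draw $u$ uniformly from $[2\epsilon,3\epsilon]$, each $\omega_m$ uniformly from $[0,\eta]$, and $\theta$ uniformly from $[0,1]$. Set

$$
\gamma_m=u+\omega_m,\qquad H_\theta={\rm diag}(\gamma)-\theta A\succ0 .
$$

We move from $0$ to $H_0$ and then to $H_1$, where $K$ is diagonal. The randomization is needed because the derivative (7) of a nonlinear code can be very large near a decoding threshold.

*Step 1: from $0$ to $H_0$.* Fix $\gamma$ and take $H=H_0$. Suppress the time index, and let $\bar{\mathbb E}$ denote expectation averaged over $t$. Write $Y$ and $U$ for the past observations, $U_m$ for the $m$-th coordinates of $U$, and $U_{-m}$ for the remaining ones. Define

$$
\hat X=\mathbb E[X|Y,U]-\mathbb E[X|Y],\qquad X'_m=\mathbb E[\hat X_m|Y,U_m],\qquad X''_m=\mathbb E[\hat X_m|Y,U_{-m}].
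$$

Then $K(0)-K(H_0)=\bar{\mathbb E}\hat X\hat X^T$. With $H^m=\gamma_me_me_m^T$, Lemma V gives

$$
\begin{aligned}
\bar{\mathbb E}\hat X_m^2&=K_{mm}(0)-K_{mm}(H_0)\le P_m\gamma_m+d_m,\\
\bar{\mathbb E}(\hat X_m-X'_m)^2&=K_{mm}(H^m)-K_{mm}(H_0)\le d_m,\\
\bar{\mathbb E}(X''_m)^2&=K_{mm}(0)-K_{mm}(H_0-H^m)\le d_m .
\end{aligned}
$$

Since $T$ has zero diagonal, $(TX')_m$ is a function of $(Y,U_{-m})$. Hence

$$
\bar{\mathbb E}\,\hat X^TT\hat X=\bar{\mathbb E}\,X''^TTX'+\bar{\mathbb E}\,\hat X^TT(\hat X-X').
$$

We have $\bar{\mathbb E}\|X'\|^2\le\bar{\mathbb E}\|\hat X\|^2\le cM\eta$. The Cauchy–Schwarz inequality therefore yields

$$
\big|{\rm tr}\,T(K(0)-K(H_0))\big|\le cM\epsilon\sqrt{\eta\ell}\,\|T\|.\tag{8}
$$

*Step 2: the matrices $Q_{ts}$ are nearly diagonal.* Evaluate $Q=Q_{ts}$ at $H_\theta$. Let $\langle\cdot\rangle$ denote $\frac1n\sum_t\sum_{s<t}\mathbb E$, followed by the average over $(u,\omega,\theta)$. By (7),

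$$
-\frac{\partial K_{jj}}{\partial\gamma_k}=\frac1n\sum_t\sum_{s<t}\mathbb E\,(Q_{ts})_{jk}^2 .
$$

Take $j=k=m$, integrate over $\omega_m$, and use Lemma V(i). This gives

$$
\langle Q_{mm}^2\rangle\le\frac{P_m(\eta+3\epsilon)+d_m}{\eta}.\tag{9}
$$

For the other entries of row $j$, change variables from $(u,\omega_j)$ to $(u,\gamma_j)$. Their joint density is at most $1/(\epsilon\eta)$ and is supported in $[2\epsilon,3\epsilon]\times[2\epsilon,3\epsilon+\eta]$. Fix $\gamma_j$, $\theta$, and the $\omega_k$ with $k\ne j$. Increasing $u$ now increases every $\gamma_k$ with $k\ne j$ and leaves $H_{jj}$ fixed. So the integral of $-\sum_{k\ne j}\partial K_{jj}/\partial\gamma_k$ over $u\in[2\epsilon,3\epsilon]$ is at most $d_j$, by Lemma V(ii). Consequently,

$$
\langle\|Q^{\rm off}\|_F^2\rangle\le\frac{\eta+\epsilon}{\epsilon\eta}\sum_jd_j\le cM\epsilon\ell.\tag{10}
$$

*Step 3: from $H_0$ to $H_1$.* We have ${\rm tr}\,TK(H_1)=0$. Integrating (7) in the direction $-A$ gives

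$$
\mathbb E_\gamma\,{\rm tr}\,TK(H_0)=-\langle{\rm tr}\,TQAQ^T\rangle .
$$

Let $\Delta$ be the diagonal part of $Q$, and define $\tilde\Xi_{jk}=\langle Q_{jj}Q_{kk}\rangle$. Then $\tilde\Xi\succeq0$ and $\langle\Delta A\Delta\rangle=A\odot\tilde\Xi$. By (9), ${\rm tr}\,\tilde\Xi\le cM$. Moreover,

$$
|{\rm tr}\,T(QAQ^T-\Delta A\Delta)|\le\epsilon\|T\|\big(2\|\Delta\|_F\|Q^{\rm off}\|_F+\|Q^{\rm off}\|_F^2\big).
$$

With (10) and the Cauchy–Schwarz inequality, this gives

$$
\big|\mathbb E_\gamma\,{\rm tr}\,T(K(H_0)+A\odot\tilde\Xi)\big|\le cM\epsilon\sqrt{\epsilon\ell}\,\|T\|.\tag{11}
$$

*Step 4: enforcing the diagonal constraint.* Write $\tilde\Xi$ as the Gram matrix of vectors $\tilde\xi_m$. Shorten each one, if necessary, to a vector $\xi_m$ of length $\sqrt{P_m}$, and let $\Xi$ be the new Gram matrix. By (9), $\|\tilde\xi_m-\xi_m\|\le c\epsilon/\eta+\sqrt{d_m/\eta}$. Therefore

$$
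\big|{\rm tr}\,T\big(A\odot(\tilde\Xi-\Xi)\big)\big|\le2\|T\odot A\|\Big({\rm tr}\,\tilde\Xi\cdot\sum_m\|\tilde\xi_m-\xi_m\|^2\Big)^{1/2}\le cM\frac{\epsilon^2}{\eta}\|T\|.\tag{12}
$$

The right sides of (8), (11) and (12) add up to at most $cM\epsilon^{4/3}\sqrt\ell\,\|T\|\le cM\epsilon^{5/4}\|T\|$. ∎

*Proof of Theorem II.* Take $\Xi$ from Lemma VI and put $K_*=D_P-A\odot\Xi$. By concavity,

$$
\mathsf I\le f(K(0))\le f(K_*)+\tfrac12{\rm tr}\big[(\Sigma+K_*)^{-1}(K(0)-K_*)\big].
$$

The diagonal of $(\Sigma+K_*)^{-1}$ is positive and $K_{mm}(0)\le P_m$, so the diagonal terms of the trace are nonpositive. The off-diagonal part $T$ of $(\Sigma+K_*)^{-1}$ has norm $O(\epsilon)$. By Lemma VI it contributes at most $cM\epsilon^{9/4}$. Finally, Lemma II gives $f(K_*)\le\bar C-\Psi(\mathbf P)+cM\epsilon^3$. ∎

## V. Full Cooperation in Gaussian CDMA with Feedback

Fix the powers and a symmetric matrix $A_0$ with zero diagonal and $\|A_0\|=1$. Let $\Gamma$ be the graph of the nonzero entries of $A_0$, and assume that it has no isolated vertex. For $G=I+\epsilon A_0$, we say that feedback gives *asymptotically full cooperation* if

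$$
\lim_{\epsilon\to0}\frac{C_{\rm fb}-C_0}{C_{\rm coop}-C_0}=1 .
$$

**Theorem III.**

(a) If $(1/P_m)_m\in{\rm TH}(\Gamma)$, then feedback gives asymptotically full cooperation.

(b) If $(1/(1+P_m))_m\notin{\rm TH}(\Gamma)$, then the upper limit of the ratio is less than one.

In particular, for equal powers $P$, asymptotically full cooperation holds if $P\ge\vartheta(\bar\Gamma)$ and fails if $P<\vartheta(\bar\Gamma)-1$.

*Proof.* For all sufficiently small $\epsilon$ we have $C_{\rm coop}=\bar C$. By Lemma II, the denominator is a positive multiple of $\epsilon^2$ plus $O(\epsilon^3)$. Each value $\Psi(\mathbf q)$ is a constant multiple of $\epsilon^2$. The minimum defining it is attained, so Lemma I shows that it vanishes exactly when $(1/(1+q_m))_m\in{\rm TH}(\Gamma)$.

In case (a), $1/P_j+1/P_k\le1$ on every edge, so $P_{\min}>1$. Theorem I applies with $\Psi(\mathbf P-\mathbf 1)=0$. In case (b), $\Psi(\mathbf P)$ is a positive multiple of $\epsilon^2$, and Theorem II applies. ∎

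*Remark.* For five users on a ring, $P=\sqrt5$ suffices. For a random graph of edge density $1/2$, the required power is of order $\sqrt M$ with high probability [20], while the chromatic number is of order $M/\log M$.

*Remark.* For equal powers, the optimal cooperative Gaussian input has correlation coefficients $A_{jk}/P+O(\epsilon^2)$. Given the output, they become $-(P-1)A_{jk}/P+O(\epsilon^2)$. For $P>2$ and small $\epsilon$, this input therefore produces at least as much dependence as it consumes, across every partition of the users. So the partition constraints of [7] do not exclude it on any graph.

We next show that the loss can be made exactly zero. The following theorem does not assume that $\epsilon$ is small.

**Theorem IV.** Let $q_1,\dots,q_M>0$ satisfy $\sum_m1/q_m<1$. There is a $c_q>0$, depending only on $\mathbf q$, such that the conditions

$$
P_m\ge q_m\Sigma_{mm}\ \text{ for all }m,\qquad \|\Sigma^{\rm off}\|^2\le c_q\,P_{\min}\min_{j\ne k}|\Sigma_{jk}|\tag{13}
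$$

imply

$$
C_{\rm fb}=C_{\rm coop}=\frac12\log\det G+\frac12\sum_m\log\big(P_m+(G^{-1})_{mm}\big).
$$

*Proof.* If $\Sigma^{\rm off}=0$, there is nothing to prove. Otherwise (13) makes every $\Sigma_{jk}$ nonzero.

Put $p_m=q_m\sum_k1/q_k$. Then $1<p_m<q_m$ and $\sum_m1/p_m=1$. By the Cauchy–Schwarz inequality, $\Xi={\rm diag}(p_m)-\mathbf 1\mathbf 1^T\succeq0$. Lemma IV gives filters with $\|B_m\|^2\le1+p_m$ and $\Phi^{(\infty)}=\Xi+I\succeq I$.

Let $\mathcal B$ be the box of symmetric matrices with diagonal $(p_m)$ and off-diagonal entries in $[-1-\delta,-1+\delta]$. For small $\delta$ these matrices are positive definite. For a time $t$ in a block $b\ge b_0$ and any $\Phi\in\mathcal B$, we can change $\Phi_t$ to $\Phi$. To do so, multiply the $M\times n$ array of the $t$-th rows of the $B_m-I$ on the left by $\Phi^{1/2}(\Phi^{(b)})^{-1/2}$.

Doing this at all such times adds $\sum_kD_{jk}(B_k-I)$ to $B_j$, where the $D_{jk}$ are diagonal. Their entries tend to zero uniformly as $\delta\to0$ and $b_0\to\infty$. We can therefore fix $\delta$ and $b_0$, depending only on $\mathbf q$, so that the modified filters always satisfy $\|B_m\|^2\le1+q_m$.

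Condition (13) gives $\Sigma_{mm}(1+q_m)\le\Lambda_m$ and $\|\Sigma^{\rm off}\|\le c_qP_{\min}$. For small enough $c_q$, Lemma III thus applies to all the modified filters, and

$$
\|R_t\|\le\frac{2(1+q_{\max})^2\|\Sigma^{\rm off}\|^2}{P_{\min}}\le\delta\min_{j\ne k}|\Sigma_{jk}|.
$$

Choose the modifications in order of time. With the earlier rows fixed, $R_t$ is a continuous function of the current choice $\Phi$. The rule

$$
\Phi_{jk}\mapsto-1+\frac{(R_t)_{jk}}{\Sigma_{jk}},\qquad j\ne k,
$$

maps $\mathcal B$ into itself, so it has a fixed point by Brouwer's theorem. At that point $K_t=D_P-\Sigma^{\rm off}$, and $f(K_t)=\bar C$. The first $b_0$ blocks contribute a nonnegative rate. Hence $C_{\rm fb}\ge(1-b_0/L)\bar C$ for every $L>b_0$, and the theorem follows. ∎

*Remark.* Condition (13) holds at all sufficiently large powers whenever $G^{-1}$ has no zero entry. It also holds at bounded power. Let $G=I+\epsilon A_0$ with $\Gamma$ complete. Theorem IV, with $q_m$ slightly below $P_m$, and Theorem III(b) show that for all sufficiently small $\epsilon>0$,

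$$
\sum_m\frac1{P_m}<1\ \Longrightarrow\ C_{\rm fb}=C_{\rm coop},\qquad
\sum_m\frac1{1+P_m}>1\ \Longrightarrow\ C_{\rm fb}<C_{\rm coop}.
$$

In the three cases below, all powers equal $P$.

*Case 1: Two users.* Here $\vartheta(\bar\Gamma)=2$, and the sufficient condition of Theorem III is also necessary. This follows from the cut-set bound, as in [12]. Write $K=K(0)$. Since $\det(\Sigma+K)\le\Lambda_1^2-(\Sigma_{12}+K_{12})^2$, a code with $\mathsf I=\bar C-o(\epsilon^2)$ has $|K_{12}|=\epsilon+o(\epsilon)$. The cut-set bound gives

$$
\mathsf I\le\log\Big(1+P-\frac{K_{12}^2}{P}\Big)=\log(1+P)-\frac{\epsilon^2}{P(1+P)}+o(\epsilon^2).
$$

On the other hand, $\bar C=\log(1+P)-\frac{P-1}{2(1+P)}\epsilon^2+o(\epsilon^2)$. Comparing the two gives $P(P-1)\ge2$, that is, $P\ge2$.

*Case 2: The complete graph and Hadamard signs.* Here the necessary condition $P\ge M-1$ is almost sufficient. Let $(\alpha_{m,b})$ be a Hadamard matrix of order $M$, with columns indexed modulo $M$ as in [9]. Let $\mathsf H$ be the orthogonal Sylvester matrix of order $d=2^r$, and let $\pi_1,\dots,\pi_d$ cycle through the permutations of the users. In (3), take $p_m=P$ and

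$$
O_{m,b}=\mathsf H\,{\rm diag}\big(\alpha_{\pi_1(m),b},\dots,\alpha_{\pi_d(m),b}\big)\,\mathsf H^T .
$$

All entries of $\mathsf H$ have the same modulus, so the bracket in (4) is an average over these permutations. For $j\ne k$ it equals $1$ if $M$ divides $l$. Otherwise it tends to $-1/(M-1)$ as $d\to\infty$, by orthogonality of the columns. As $b,d\to\infty$, we obtain

$$
(\Phi_t)_{jk}\to-\frac1{M-1}\Big(P-\frac{MP^2}{(1+P)^M-1}\Big).
$$

If this limit is at most $-1$, shrink the matrices $B_m-I$ by a common factor to make it equal to $-1$. By (5), asymptotically full cooperation holds whenever

$$
P-\frac{MP^2}{(1+P)^M-1}\ge M-1 .
$$

For $M=8$ it thus holds at $P=7.0001$, and it fails for every $P<7$. The gap tends to zero as $M$ grows. Together with Case 1, this shows that neither $\vartheta$ nor $\vartheta-1$ in Theorem III can be improved by an additive constant.

*Case 3: Random spreading.* Let the signatures have independent equiprobable entries $\pm N^{-1/2}$, drawn once and known to everyone. Let $M,N\to\infty$ with $M/N\to\beta$, where $\beta>0$ is small. Then $\epsilon\to2\sqrt\beta+\beta$ [21] and $\|A\|_F^2/M\to\beta$ in probability.

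For every feasible $\Xi$, dropping the quadratic terms gives

$$
\mathcal L(0)-\mathcal L(\Xi)\le-\frac{{\rm tr}[(A\odot A)\Xi]}{2(1+P)^2}\le\frac{MP\,|\lambda_{\min}(A\odot A)|}{2(1+P)^2}.
$$

Write $A\odot A=N^{-1}(\mathbf 1\mathbf 1^T-I)+\Omega$. In terms of the signs $\sigma_{mi}$ of the signatures,

$$
\Omega_{jk}=2N^{-2}\sum_{i<i'}\sigma_{ji}\sigma_{ji'}\sigma_{ki}\sigma_{ki'}\quad(j\ne k),\qquad \Omega_{jj}=0 .
$$

In $\mathbb E\,{\rm tr}\,\Omega^4$, the $O(M^3)$ closed walks with a repeated vertex contribute $O(N^{-4})$ each. The walks on four distinct vertices contribute $16N^{-8}\binom N2$ each. So $\mathbb E\,{\rm tr}\,\Omega^4=O(1/N)$, and $\lambda_{\min}(A\odot A)\to0$ in probability.

The constants in Lemma II and Theorem II do not depend on $M$. With probability tending to one, we therefore have

$$
\frac{C_{\rm coop}-C_0}{M}=\frac{\beta}{4(1+P)^2}+O(\beta^{3/2}),\qquad \frac{C_{\rm fb}-C_0}{M}=O(\beta^{9/8}).
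$$

At any fixed power, feedback recovers at most a fraction $O(\beta^{1/8})$ of the cooperation gain. This holds even for nonlinear codes designed for the realized signatures.

## VI. Conclusion

For nearly orthogonal CDMA signatures, the power at which feedback becomes as good as full cooperation is given, to within one unit, by the Lovász number of the complement of the interference graph. Posterior matching with Clifford coefficients achieves the upper end of this interval on every graph, and Hadamard coefficients approach the lower end on complete graphs. Under condition (13), a corrected version of the scheme achieves the sum capacity exactly.

We have not located the transition inside $[\vartheta-1,\vartheta]$ for a general graph. We also do not know whether the feedback gain per user in Case 3 is exactly zero at a fixed positive load.

## Appendix: Proof of Lemma V

Let $W_{-m}$ denote all messages except $W_m$, and let $H$ be admissible.

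*A lower bound on the variance.* By (6), the posterior of $W_m$ given $(\mathcal F_t,W_{-m})$ depends on $U^{t-1}$ only through the variables $H_{mm}X_{m,s}+(H^{1/2}N_s)_m$. Their noise has variance $H_{mm}$. Hence

$$
v_m(h)=\frac1n\sum_t\mathbb E\,{\rm Var}(X_{m,t}\mid\mathcal F_t,W_{-m})
$$

depends on $H$ only through $h=H_{mm}$. Clearly $v_m(h)\le K_{mm}(H)\le P_m$.

Put $r_m=\frac1nI(W_m;Y^n|W_{-m})$. Given $W_{-m}$, the pair $(Y_t,U_t)$ observes $X_{m,t}$ with signal-to-noise gain $(G+H)_{mm}=1+h$. So

$$
r_m\le\frac1nI(W_m;Y^n,U^n|W_{-m})\le\frac12\log\big(1+(1+h)v_m(h)\big).
$$

Taking $h=0$ shows that $\delta_m=\frac12\log(1+P_m)-r_m$ is nonnegative. For general $h$, rearranging gives

$$
v_m(h)\ge P_m(1-h)-2(1+P_m)\delta_m.\tag{14}
$$

Independence of the messages gives $\sum_mr_m\ge\mathsf I\ge C_0$. Lemma II and the bound $\log\det G\ge-M\epsilon^2$ then give $\sum_m\delta_m\le cM\epsilon^2$.

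*Dependence balance.* Put $\zeta_t=AX_t$ and $z_m=\frac1n\sum_t\mathbb E\zeta_{m,t}^2$, so that $\sum_mz_m\le cM\epsilon^2$. The statistic

$$
\tilde Y_t=GY_t+U_t=(G+H)X_t+\tilde N_t,\qquad {\rm Cov}(\tilde N_t)=G+H,
$$

has $m$-th coordinate $(1+h)X_{m,t}+(1-\theta)\zeta_{m,t}+\tilde N_{m,t}$.

The pair $(Y_t,U_t)$ is equivalent to the following three items:

1. the scalar $\tilde Y_{m,t}$;
2. the coordinates other than $m$ of $(G+H)^{-1}\tilde Y_t$;
3. the vector $U_t-HY_t$.

Their Gaussian noises are uncorrelated, hence independent. The second item involves only the inputs of the other users, and the third is pure noise. So revealing these two after the first cannot increase the conditional mutual information between $W_m$ and $W_{-m}$. With the chain rule for the first item, this gives

$$
\begin{aligned}
I(W_m;W_{-m}|\mathcal F_{t+1})\le{}&I(W_m;W_{-m}|\mathcal F_t)+I(W_{-m};\tilde Y_{m,t}|\mathcal F_t,W_m)\\
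&-I(W_{-m};\tilde Y_{m,t}|\mathcal F_t).
\end{aligned}
$$

The second term on the right is at most $\frac12\mathbb E\zeta_{m,t}^2$. The messages are initially independent, so summing over $t$ yields

$$
\frac1n\sum_tI(W_{-m};\tilde Y_{m,t}|\mathcal F_t)\le\frac{z_m}{2}.\tag{15}
$$

*Tails.* Let $\kappa_m$ be the time average of the relative entropy of the law of $Y_{m,t}$ with respect to $\mathcal N(0,\Lambda_m)$. Subadditivity of differential entropy and the power constraints give

$$
\sum_m\kappa_m\le\bar C-\mathsf I\le cM\epsilon^2 .
$$

Put $\tau^2=8\Lambda_{\max}\ell$ and $\phi(x)=(|x|-\tau)_+^2$. Under $\mathcal N(0,\Lambda_m)$, the mean of $e^{\phi/(4\Lambda_m)}$ is at most $1+\sqrt2\,e^{-\tau^2/(4\Lambda_m)}\le1+\sqrt2\,\epsilon^2$. Convexity of $\phi$ and the Donsker–Varadhan inequality give

$$
\frac1n\sum_t\mathbb E\phi(X_{m,t})\le\frac1n\sum_t\mathbb E\phi(Y_{m,t})\le4\Lambda_m\big(\kappa_m+\sqrt2\,\epsilon^2\big).\tag{16}
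$$

*From information to variance.* For a scalar process $\chi$, define the seminorm

$$
\|\chi\|_*^2=\frac1n\sum_t\mathbb E\big(\mathbb E[\chi_t|\mathcal F_t,W_{-m}]-\mathbb E[\chi_t|\mathcal F_t]\big)^2\le\frac1n\sum_t\mathbb E\chi_t^2 .
$$

Then $K_{mm}(H)-v_m(h)=\|X_m\|_*^2$. Take $\chi_t=\tilde Y_{m,t}/(1+h)$. Fresh noise has seminorm zero, so $\|X_m\|_*\le\|\chi\|_*+\sqrt{z_m}$.

Let $\chi'$ be $\chi$ clipped to $[-2\tau,2\tau]$. Pinsker's inequality and (15) give $\|\chi'\|_*^2\le4\tau^2z_m$. Also,

$$
|\chi_t-\chi'_t|\le\sqrt{\phi(X_{m,t})}+|\zeta_{m,t}|+\sqrt{\phi\big(\tilde N_{m,t}/(1+h)\big)} .
$$

The Gaussian variable in the last term has variance at most one, so that term has mean square $O(\epsilon^2)$. Together with (16), these estimates give

$$
0\le K_{mm}(H)-v_m(H_{mm})\le c\,(\ell z_m+\kappa_m+\epsilon^2).\tag{17}
$$

Set $d_m=c\,(\ell z_m+\kappa_m+\delta_m+\epsilon^2)$ with $c$ large enough. These numbers do not depend on $H$, and their sum is $O(M\epsilon^2\ell)$. Part (i) follows from (14), and part (ii) follows from (17). ∎
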